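# Is One-Shot Averaging the Worst Case for Federated Averaging?

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a constant learning rate, Federated Averaging (FedAvg) converges to a biased point. The bias is zero for one local step and tends to the error of one-shot averaging as the number $K$ of local steps grows. We ask whether an intermediate $K$ can be worse than this limit. We assume $L$-smooth strongly convex workers, exact gradients, full participation, and a local learning rate of at most $1/L$. On a single instance, an intermediate $K$ can be worse by an unbounded factor. The comparison is restored when the shapes of the local objectives are fixed and their minima are allowed to move. For quadratics with arbitrary Hessians and uncorrelated isotropic minima of equal mean and variance, the mean-square bias never exceeds that of one-shot averaging, and we find the sharp constant for every $K$. For quadratics with worst-case minima of a given spread, the comparison holds with the constant $3/2$. For general objectives, the bias is at most $O(\sqrt{\log K})$ times the worst one-shot error over translated copies of the workers with three times the spread. An example with two workers shows that this factor is necessary. These factors do not depend on the dimension, the number of workers, or the condition number.**

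***Index Terms*—Federated Learning, Data Heterogeneity, One-Shot Averaging**

## I. Introduction

Let $n$ workers hold objectives $f_i:\mathbb R^d\to\mathbb R$ with minima $x_i^*$, and let $x^*$ minimize

$$f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

In one round of FedAvg [2], each worker takes $K$ gradient steps of size $\gamma$ from the global model, and the server averages the results. The following assumption is in force throughout.

*Assumption 1:* Each $f_i$ is $L$-smooth and $\mu$-strongly convex for some $\mu>0$. Gradients are exact, all workers take part in every round, and $0<\gamma\le 1/L$.

The global model then tends to a *convergence point* $\hat x$. For $K=1$ this point is $x^*$. As $K\to\infty$, it approaches the *one-shot average* $x^{\rm os}:=\frac1n\sum_i x_i^*$.

Wang, Wang, Chen and Ji [1] proposed to measure heterogeneity through the local minima instead of the gradients. Their interpretation of the quadratic case rests on the inequality

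$$\|\hat x-x^*\|\le\|x^{\rm os}-x^*\|,\tag{2}$$

which is stated without proof in [1, Eq. (17)]. It says that no number of local steps is worse than infinitely many. Section III shows that (2) is false as written. This leaves a natural question: *if a family of objectives is benign for one-shot averaging, is it benign for FedAvg with every $K$?*

To make this precise, we keep the shapes of the $f_i$ and move their minima. Define the *spread* $\sigma$ by $\sigma^2:=\frac1n\sum_i\|x_i^*-x^{\rm os}\|^2$. Let $\beta(s)$ be the largest error of one-shot averaging over populations of translated copies of the given workers with spread at most $s$ (Definition 1). We prove the following.

- For quadratics with uncorrelated isotropic minima of equal mean and variance, (2) holds in mean square, with a sharp constant $\rho\le1$. For quadratics with arbitrary minima, $\|\hat x-x^*\|\le\frac32\beta(\sigma)$ (Theorem 1).
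- For all objectives satisfying Assumption 1, with $b=\beta(3\sigma)$, the bias is $O\big(b\sqrt{\log(e+\min\{K,\sigma/b\})}\big)$ (Theorem 2).
- For every $K\ge2$, the latter bound is attained up to a constant, in dimension $\lfloor\log_2K\rfloor+1$ (Theorem 3).

## II. Related Works

One-shot averaging is a classical distributed method [3]. The convergence point of FedAvg was studied as a fixed point in [4] and, for quadratics, as the minimizer of a surrogate loss in [5]. For strongly convex objectives and $\gamma\mu K\le1$, Mangold et al. [6] bound the bias by $\gamma(K-1)L/\mu$ times the size of the local gradients at $x^*$, and they expand it to first order.

The closest results are those of Patel et al. [7], [8] and of M. Wang [9]. For quadratics, [8, Lemma 4] gives a bound of order $\tau\zeta_\star/\mu$, where $\tau$ bounds the differences between Hessians and $\zeta_\star$ bounds the distances between local minima. The paper [9] determines the exact worst-case bias over quadratics with spectra in $[\mu,L]$, per unit of gradient heterogeneity at $x^*$. It also has an exact formula for fixed Hessians, and it treats non-quadratic objectives for proximal updates. Convergence rates under second-order heterogeneity appear in [10]. To our knowledge, no earlier theorem compares the bias with that of one-shot averaging on the same family of objectives, free of $\mu$ and $L/\mu$.

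Our proofs borrow several standard ideas. We track the virtual average of the local models, as in [11]. Lemma 2 is a quantitative form of the self-contractedness of gradient curves [12]. The proof of Theorem 2 uses semigroup smoothing in the style of Littlewood–Paley theory [13]. The dyadic construction in Theorem 3 is modeled on the failure of maximal regularity in the supremum norm [14].

## III. Motivation: Both Extremes Can Be Exact

Take $d=1$, $n=3$, $\gamma=1/4$ and $f_i(x)=\frac i2(x-x_i^*)^2$, with minima $(1,-2,1)$. Then $x^*=x^{\rm os}=0$. With $h(a)=1-(1-a/4)^K$, the convergence point is

$$\hat x=\frac{h(1)-2h(2)+h(3)}{h(1)+h(2)+h(3)}.$$

For $K=1,2,3,4$ this equals $0,-\frac1{17},-\frac1{13},-\frac5{67}$. It is nonzero for every $K\ge2$, because $h$ is strictly concave on $[1,3]$, and it tends to zero as $K\to\infty$. So the bias is not monotone in $K$, and (2) fails with any constant in front.

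Here one-shot averaging succeeds only because the minima were tuned to the curvatures. A small generic move of the minima destroys its exactness. This suggests comparing the two methods over all positions of the minima.

## IV. Theoretical Results

### A. Preliminaries

Write $F_i(y):=f_i(x_i^*+y)$ for the *shape* of worker $i$, so that $\nabla F_i(0)=0$.

*Definition 1 (One-Shot Error):* A *placement* is a finitely supported random pair $(\iota,Z)$, with $\iota$ uniform on $[n]$ and $Z\in\mathbb R^d$. It describes a population in which each worker is split into weighted copies with minima at the values of $Z$. Let $x_Z^*$ minimize $\mathbb E F_\iota(x-Z)$. Then

$$\beta(s):=\sup\big\{\|x_Z^*-\mathbb EZ\|:\ \mathbb E\|Z-\mathbb EZ\|^2\le s^2\big\}.$$

This is finite, since $\beta(s)\le Ls/\mu$. Substituting $Y=x_Z^*-Z$ gives the equivalent form

$$\beta(s)=\sup\big\{\|\mathbb EY\|:\ \mathbb E\nabla F_\iota(Y)=0,\ \ \mathbb E\|Y-\mathbb EY\|^2\le s^2\big\}.\tag{3}$$

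The given problem is itself a placement, so $\|x^{\rm os}-x^*\|\le\beta(\sigma)$.

A local step is a $(1-\gamma\mu)$-contraction, so $\hat x$ exists and is unique. With a global learning rate $\eta\in(0,1]$, the global model after $R$ rounds satisfies

$$\|\bar x^R-x^*\|\le\big(1-\eta+\eta(1-\gamma\mu)^K\big)^R\|\bar x^0-\hat x\|+\|\hat x-x^*\|.$$

Our bounds on the last term therefore also cover these two-stage learning rates.

Consider the round that starts at $\hat x$:

$$x_{i,0}=\hat x,\qquad x_{i,k+1}=x_{i,k}-\gamma\nabla f_i(x_{i,k}),\qquad \delta_i:=\hat x-x_{i,K}.$$

The fixed-point equation reads $\sum_i\delta_i=0$. For a tuple $v=(v_1,\dots,v_n)$ of vectors, put $\|v\|_n^2:=\frac1n\sum_i\|v_i\|^2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. Quadratic Objective Functions

Let $f_i(x)=\frac12(x-x_i^*)^TA_i(x-x_i^*)$ with $0\prec A_i\preceq LI$, and let $A=\frac1n\sum_iA_i$. The Hessians need not commute. Define the linear map

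$$Tv:=\frac1n\sum_{i=1}^nA^{-1}(A_i-A)v_i,$$

and let $\|T\|$ be its norm with respect to $\|\cdot\|_n$. It vanishes on constant tuples, and

$$x^*-x^{\rm os}=T(x_1^*,\dots,x_n^*),\qquad \beta(s)=\|T\|\,s.\tag{4}$$

For the second identity, replace $Z$ by $\mathbb E[Z\mid\iota]$. This preserves $x_Z^*$ and $\mathbb EZ$ and does not increase the spread. In particular, copies make no difference for quadratics.

For $a\in(0,L]$ and $q=1-\gamma a$, with $0^0=1$, set

$$w_k(a):=\frac{q^{K-1-k}}{1+q+\dots+q^{K-1}},\qquad \pi_k(a):=\frac{1-q^k}{1-q^K}\qquad(0\le k<K).$$

The $w_k$ are nonnegative, sum to one, and satisfy $w_k\le1/(K-k)$. For $k\ge1$, the ratio $1/\pi_k-1=(q^k+\dots+q^{K-1})/(1+\dots+q^{k-1})$ is nondecreasing in $q$. Hence $\pi_k$ is nondecreasing in $a$, and $k/K\le\pi_k\le1$. Unrolling a linear recursion shows that

$$z_{k+1}=(I-\gamma A)z_k+\gamma A\xi_k\ \text{ and }\ z_K=z_0\quad\Longrightarrow\quad z_0=\sum_{k<K}w_k(A)\xi_k.\tag{5}$$

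*Lemma 1 (The Bias Through One-Shot Errors):* Let $s_k$ be the tuple with entries $s_{i,k}=\hat x-x_{i,k}$, and let $\phi:=1-(1-\gamma L)^K$. Then

$$\hat x-x^*=\sum_{k<K}w_k(A)\,Ts_k,\qquad s_{i,k}=\pi_k(A_i)\delta_i,\qquad\|\delta\|_n\le\phi\,\sigma.\tag{6}$$

*Proof:* Put $z_k=\frac1n\sum_ix_{i,k}-x^*$. The average gradient at step $k$ is $A(z_k-Ts_k)$, so (5) applies with $\xi_k=Ts_k$. The second claim follows from $s_{i,k}=(I-(I-\gamma A_i)^k)(\hat x-x_i^*)$ for $0\le k\le K$.

Taking $k=K$ shows that $\delta_i$ is the image of $\hat x-x_i^*$ under a symmetric matrix with spectrum in $[0,\phi]$. Hence $\|\delta_i\|^2\le\phi\langle\delta_i,\hat x-x_i^*\rangle$. Average over $i$. Since $\sum_i\delta_i=0$, we may replace $\hat x$ by $x^{\rm os}$, which gives $\|\delta\|_n^2\le\phi\|\delta\|_n\sigma$. ∎

*Theorem 1:* Let the objectives be quadratic and satisfy Assumption 1. Put

$$\rho:=1-\frac{K(1-\gamma L)^{K-1}}{\sum_{j<K}(1-\gamma L)^j}\in[0,1].$$

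(a) Fix the Hessians. Let the minima be random and pairwise uncorrelated, with a common mean and a common covariance $\nu^2I$. Then

$$\mathbb E\|\hat x-x^*\|^2\le\rho^2\,\mathbb E\|x^{\rm os}-x^*\|^2,\qquad \mathbb E[f(\hat x)-f(x^*)]\le\rho^2\,\mathbb E[f(x^{\rm os})-f(x^*)].$$

For every $K$, $\gamma$ and $L$, the constant $\rho^2$ is the best possible.

(b) For arbitrary minima, $\|\hat x-x^*\|\le\frac32\,\phi\,\beta(\sigma)$.

*Proof:* (a) Let $p$ be a unit eigenvector of $A$ with eigenvalue $\alpha$. By (6),

$$\langle p,\hat x-x^*\rangle=\langle p,Tv\rangle,\qquad v_i=\theta(\alpha,A_i)\delta_i,\qquad\theta(\alpha,a):=\sum_{k<K}w_k(\alpha)\pi_k(a).$$

The function $\theta$ is nonnegative and nondecreasing in $a$. Summation by parts gives

$$\theta(\alpha,a)=\sum_{k=1}^{K-1}\big(\pi_k(a)-\pi_{k-1}(a)\big)\pi_{K-k}(\alpha),$$

so it is nondecreasing in $\alpha$ as well. Thus $\theta\le\theta(L,L)=\rho/\phi$, and

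$$\|v\|_n\le\rho\sigma\le\rho\|(x_1^*,\dots,x_n^*)\|_n.$$

Regard $\langle p,\hat x-x^*\rangle$ and $\langle p,x^{\rm os}-x^*\rangle$ as linear functionals of the minima. By (4), we have just shown that the norm of the first is at most $\rho$ times the norm of the second. Both vanish on constant tuples, so their second moments are the same multiple of their squared norms. Therefore

$$\mathbb E\langle p,\hat x-x^*\rangle^2\le\rho^2\,\mathbb E\langle p,x^{\rm os}-x^*\rangle^2.$$

Summing over an eigenbasis of $A$, with weights $1$ or $\alpha/2$, proves the two inequalities.

For sharpness, take $d=1$, $n=2$, $A_1=L$ and $A_2\uparrow L$. Then $Tv$ is a nonzero multiple of $v_1-v_2$, and $s_{1,k}-s_{2,k}\to-(1-(1-\gamma L)^k)(x_1^*-x_2^*)$. The ratio $(\hat x-x^*)/(x^{\rm os}-x^*)$ does not depend on the minima. By (4) and (6), it tends to $\sum_kw_k(L)(1-(1-\gamma L)^k)=\rho$.

(b) Let $c_k=(K+k)/(2K)$. Since $k/K\le\pi_k\le1$, we can write $s_k=c_k\delta+r_k$ with $\|r_k\|_n\le\frac{K-k}{2K}\|\delta\|_n$. Also $\|\sum_kc_kw_k(A)\|\le1$ and $\|w_k(A)\|\le1/(K-k)$. By (6),

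$$\|\hat x-x^*\|\le\|T\|\,\|\delta\|_n\Big(1+\sum_{k<K}\frac1{2K}\Big)\le\frac32\,\phi\,\|T\|\,\sigma.\qquad∎$$

*Remark 1 (What Survives of Monotonicity):* The sharp constant $\rho$ is zero at $K=1$, is nondecreasing in $K$, and tends to one. So the monotone picture of [1] is correct for this constant, although it fails for individual instances. Since $\hat x\to x^{\rm os}$, part (b) also shows that the largest bias over all $K$ and all minima of spread $\sigma$ lies between $\beta(\sigma)$ and $\frac32\beta(\sigma)$.

*Remark 2 (Comparison with Hessian Similarity):* If $\|A_i-A_j\|\le\tau$, then $\|T\|\le\tau/\mu$, so (b) implies a bound of the order found in [8]. It can be much stronger. For two workers with Hessians $(1\pm\varepsilon)A$, we have $\beta(\sigma)=\varepsilon\sigma$, whereas $\tau\sigma/\mu$ is larger by at least the condition number of $A$.

### C. General Convex Objective Functions

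There is now no formula for $\hat x$, and no linear map is available to play the role of $T$. We instead show that a small $\beta$ forces the average gradient and the average position to be related, approximately, by a single gradient map. A periodic orbit of such a relation must be small.

Put $b:=\beta(3\sigma)$ and

$$y_{i,k}:=x_{i,k}-x_i^*,\qquad m_k:=\frac1n\sum_iy_{i,k},\qquad g_k:=\frac1n\sum_i\nabla F_i(y_{i,k}),\qquad\bar m:=\frac1K\sum_{k<K}m_k.$$

Then $m_k-m_{k+1}=\gamma g_k$ and $m_0=m_K=\hat x-x^{\rm os}$.

*Lemma 2 (In One Round):* For $0\le k\le K$,

$$\|m_k-m_0\|\le2\sigma\sqrt{1-k/K},\qquad\|\bar m\|\le b,\qquad\frac1n\sum_i\|y_{i,k}\|^2\le\sigma^2+(b+2\sigma)^2.\tag{7}$$

*Proof:* Fix a worker and drop the index $i$ from its iterates. Convexity and $\gamma\le1/L$ give, for every $z$,

$$2\gamma\big(f_i(x_{l+1})-f_i(z)\big)\le\|x_l-z\|^2-\|x_{l+1}-z\|^2.$$

Let $\Delta=2\gamma(f_i(x_k)-f_i(x_K))$. The choice $z=x_l$ shows that the values $f_i(x_l)$ are nonincreasing. Summing it over $k\le l<K$ and using Cauchy–Schwarz gives $\|x_k-x_K\|^2\le(K-k)\Delta$. The choice $z=x_K$, summed over $l<k$, gives $k\Delta\le\|\delta_i\|^2-\|x_k-x_K\|^2$. Together,

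$$\|x_{i,k}-x_{i,K}\|^2\le(1-k/K)\|\delta_i\|^2.\tag{8}$$

By contraction, $\|y_{i,k}\|\le\|y_{i,0}\|$. The tuples $(y_{i,0})_i$ and $(y_{i,K})_i$ have the same mean $m_0$, and the first has spread $\sigma$. So the second has spread at most $\sigma$, and their difference satisfies $\|\delta\|_n\le2\sigma$. With (8), this proves the first claim and also

$$\frac1n\sum_i\|y_{i,k}-m_0\|^2\le9\sigma^2.$$

Now choose $(\iota,k)$ uniformly from $[n]\times\{0,\dots,K-1\}$ and let $Y=y_{\iota,k}$. Its mean gradient is $(m_0-m_K)/(\gamma K)=0$, and its variance is at most $9\sigma^2$. So (3) gives $\|\bar m\|\le b$, and hence $\|m_0\|\le b+2\sigma$. The last claim follows from $\frac1n\sum_i\|y_{i,0}\|^2=\sigma^2+\|m_0\|^2$. ∎

For the next two lemmas, assume $b<\sigma/2$ and put $r=3\sigma$. Define

$$\mathcal C:=\big\{\big(\mathbb EY,\ \mathbb E\nabla F_\iota(Y)\big):\ \mathbb E\|Y\|^2\le r^2\big\},$$

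where $(\iota,Y)$ is finitely supported and $\iota$ is uniform. The set $\mathcal C$ contains the origin, and it is convex because distributions can be mixed. By (7), it contains every $(m_k,g_k)$.

*Lemma 3 (Approximate Symmetry):* If $(m,g)$ and $(m',g')$ belong to $\mathcal C-\mathcal C$, then

$$\|g\|\le L(\|m\|+8b),\tag{9}$$

$$|\langle m,g'\rangle-\langle m',g\rangle|\le16b\,(\|g\|+\|g'\|).\tag{10}$$

*Proof:* Let $\bar F=\frac1n\sum_iF_i$ and $\Psi(g)=\max_y\{-\langle g,y\rangle-\bar F(y)\}$. The function $\Psi$ is continuously differentiable, and $-\nabla\Psi(g)$ is the unique solution $y$ of $\nabla\bar F(y)=-g$. We first show that

$$\|m-\nabla\Psi(g)\|\le4b\qquad\text{for all }(m,g)\in\mathcal C.\tag{11}$$

Let $(\iota,Y)$ represent $(m,g)$. For $t\in[0,1]$ put $z_t=-\nabla\Psi(tg)$, so that $z_0=0$. Suppose $\|z_t\|\le\sqrt3\,r$. Using an independent coin, let $Y'$ equal $Y$ with probability $t/4$, equal $z_t$ with probability $1/4$, and equal $0$ otherwise. Then $\mathbb E\nabla F_\iota(Y')=0$ and $\mathbb E\|Y'\|^2\le r^2$. By (3), $\|tm+z_t\|\le4b$, and hence

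$$\|z_t\|\le r+4b<\tfrac53r<\sqrt3\,r.$$

By continuity, $\|z_t\|$ never reaches $\sqrt3\,r$. Taking $t=1$ proves (11).

Since $\bar F$ is $L$-smooth, $\|u-u'\|\le L\|\nabla\Psi(u)-\nabla\Psi(u')\|$ for all $u,u'$. Together with (11), this gives (9).

For (10), write $(m,g)=p_1-p_2$ and $(m',g')=p_3-p_4$ with $p_1,\dots,p_4\in\mathcal C$. By convexity, the parallelogram

$$(M,G)(s,t):=\tfrac12\big(p_2+s(m,g)\big)+\tfrac12\big(p_4+t(m',g')\big),\qquad s,t\in[0,1],$$

lies in $\mathcal C$. Along its boundary,

$$\oint\langle\nabla\Psi(G),dG\rangle=0,\qquad\oint\langle M,dG\rangle=\tfrac14\big(\langle m,g'\rangle-\langle m',g\rangle\big).$$

The curve traced by $G$ has length $\|g\|+\|g'\|$. By (11), the two integrals differ by at most $4b$ times this length. ∎

Extend $(m_k,g_k)_{0\le k<K}$ periodically to all integers $k$, and write $m$ and $g$ for these sequences from now on. Let $(Sv)_k=v_{k+1}$ be the shift, let $\|v\|_\infty=\max_k\|v_k\|$, and define

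$$D:=1-S,\qquad H:=\tfrac14(S^{-1}+2+S).$$

Then $Dm=\gamma g$. A *filter* $P$ is a real Laurent polynomial in $S$, and $|P|$ denotes the sum of the absolute values of its coefficients. Separating the positive and negative coefficients shows that, for every $k$,

$$\big((Pm)_k,\ \gamma^{-1}(DPm)_k\big)\in|P|\,(\mathcal C-\mathcal C).\tag{12}$$

The next lemma says that averaging in time can hardly shrink a filtered orbit.

*Lemma 4 (One Smoothing Step):* For every filter $P$, the sequence $v=Pm$ satisfies

$$\|v\|_\infty^2\le\|Hv\|_\infty^2+8b\,|P|\,\|D^2v\|_\infty+12b\,|DP|\,\|Dv\|_\infty.$$

*Proof:* Fix $k$. Put $u=(Dv)_{k-1}=v_{k-1}-v_k$ and $u'=(D^2v)_{k-1}=v_{k-1}-2v_k+v_{k+1}$. By (12),

$$(v_{k-1},u/\gamma)\in|P|(\mathcal C-\mathcal C),\qquad(u,u'/\gamma)\in|DP|(\mathcal C-\mathcal C).$$

After rescaling, (10) and (9) with $\gamma L\le1$ give

$$\langle v_{k-1},u'\rangle\ge\|u\|^2-16b\big(|DP|\,\|u\|+|P|\,\|u'\|\big),\qquad\|u'\|\le\|u\|+8b\,|DP|.$$

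Therefore

$$\langle v_k,u'\rangle=\langle v_{k-1},u'\rangle-\langle u,u'\rangle\ge-16b\,|P|\,\|u'\|-24b\,|DP|\,\|u\|.$$

Finally, $(Hv)_k=v_k+u'/4$, so $\|(Hv)_k\|^2\ge\|v_k\|^2+\frac12\langle v_k,u'\rangle$. ∎

*Theorem 2:* Under Assumption 1, with $b=\beta(3\sigma)$,

$$\|\hat x-x^*\|\le C\,b\,\sqrt{\log\big(e+\min\{K,\sigma/b\}\big)},\tag{13}$$

where the right side is zero if $b=0$. Moreover, the average $\tilde x:=\frac1{nK}\sum_i\sum_{k<K}x_{i,k}$ of the local iterates satisfies $\|\tilde x-x^*\|\le2b$.

*Proof:* We have $\|x^{\rm os}-x^*\|\le b$ and $\tilde x-x^{\rm os}=\bar m$, so the last claim follows from (7). It remains to bound $m_0=\hat x-x^{\rm os}$. If $b\ge\sigma/2$, then $\|m_0\|\le b+2\sigma\le5b$. Assume from now on that $b<\sigma/2$.

*Step 1: Each time scale oscillates by $O(b)$.* The coefficients of $H^j$ are binomial probabilities. By unimodality,

$$|H^j|=1,\qquad|DH^j|=2\cdot4^{-j}\binom{2j}j\le\frac2{\sqrt{j+1}}.$$

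Define

$$N:=\sup_{j\ge0}\sqrt{j+1}\,\|DH^jm\|_\infty.$$

This is finite, because $H^jm$ converges geometrically to the constant $\bar m$. For $\ell=1,2,3$, factor $D^\ell H^j=(DH^h)^\ell H^{j-\ell h}$ with $h=\lfloor j/3\rfloor$. This gives

$$|D^\ell H^j|\le C(j+1)^{-\ell/2},\qquad\|D^\ell H^jm\|_\infty\le CN(j+1)^{-\ell/2}.\tag{14}$$

Lemma 4 with $P=DH^j$ now yields

$$\|DH^jm\|_\infty^2\le\|DH^{j+1}m\|_\infty^2+CbN(j+1)^{-2}.$$

Summing from $j$ to infinity gives $(j+1)\|DH^jm\|_\infty^2\le CbN$. Hence $N^2\le CbN$, that is, $N\le Cb$.

*Step 2: The scales add in squares.* Lemma 4 with $P=H^j$, together with (14) and Step 1, gives

$$\|H^jm\|_\infty^2\le\|H^{j+1}m\|_\infty^2+\frac{Cb^2}{j+1}.$$

The sequence $H^{K^2}m$ has period $K$ and mean $\bar m$. Its increments are at most $N/K$, so $\|H^{K^2}m\|_\infty\le b+N$. Summing the last display, we obtain

$$\|H^jm\|_\infty^2\le Cb^2\Big(1+\log\frac{K^2}{j+1}\Big)\qquad(0\le j<K^2).\tag{15}$$

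The case $j=0$ gives $\|m_0\|\le Cb\sqrt{1+\log K}$. Put $\varepsilon=b/\sigma<1/2$. We have proved (13) whenever $\varepsilon^2K\le1$, which includes $b=0$.

*Step 3: The finest scales can be skipped.* Suppose $\varepsilon^2K>1$. Let

$$\ell=\lceil\varepsilon^2K\rceil\le2\varepsilon^2K\le K/2,\qquad j=\lfloor\varepsilon^2\ell^2\rfloor.$$

Then $(H^jm)_{-\ell}=\mathbb E\,m_{X-\ell}$, where $X$ is a centered integer-valued random variable with variance $j/2$.

If $|X|\le\ell$, the index $X-\ell$ corresponds to some $k\in[K-2\ell,K]$. So (7) gives $\|m_{X-\ell}-m_0\|\le2\sigma\sqrt{2\ell/K}\le4b$. By Chebyshev's inequality, the other case has probability at most $\varepsilon^2/2$, and there the distance is at most $2\sigma$. Hence

$$\|m_0\|\le\|H^jm\|_\infty+5b.$$

Since $j+1\ge\varepsilon^6K^2$, inequality (15) gives $\|m_0\|\le Cb\sqrt{1+\log(1/\varepsilon)}$. This proves (13). ∎

*Remark 3 (A Bound Uniform in $K$):* Inequality (13) implies $\|\hat x-x^*\|\le Cb\sqrt{\log(e+\sigma/b)}$ for all $K$. It requires no bounded gradient divergence, Hessian similarity or third derivatives. The theorem also shows how to remove the logarithm: at the convergence point, let each worker report the average of its local iterates once.

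### D. The Logarithmic Factor Is Necessary

*Theorem 3:* For every $K\ge2$, there are two infinitely differentiable objectives in dimension $\lfloor\log_2K\rfloor+1$ with the following properties. They satisfy Assumption 1 with $\gamma=L=1$ and $\mu=1/(2K)$. They have $\sigma=1$, $x^{\rm os}=x^*$ and $cK^{-3}\le\beta(3)\le CK^{-3}$. Finally,

$$\|\hat x-x^*\|\ge c\sqrt{\log K}\ \sup_{s>0}\beta(s).$$

*Proof:* The idea is to let one slow coordinate act as a clock, which activates a different fast coordinate in each dyadic window before the end of the round.

*Construction.* Let $J=\lfloor\log_2K\rfloor$ and write $y=(y[0],\dots,y[J])$. Let $e_0$ be the unit vector of coordinate $0$. Set $A=\operatorname{diag}(a_0,\dots,a_J)$ with $a_0=1/K$ and $a_j=2^{-j}$ for $j\ge1$. The numbers $t_k=(1-1/K)^k$, $0\le k<K$, lie in $(1/3,1]$ and are more than $1/(3K)$ apart.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac1{12},\frac1{12}]$ and is supported in $(-\frac16,\frac16)$. For $1\le j\le J$, define

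$$W_j=\{k:2^{j-1}\le K-k<2^j\},\qquad\chi_j(t)=\sum_{k\in W_j}\chi\big(K(t-t_k)\big),$$

and put

$$\psi(y)=K^{-2}\sum_{j=1}^Ja_j\,\chi_j(y[0])\sin\big(K^2y[j]\big).$$

The bumps have disjoint supports, so at most one $j$ contributes at each point. Differentiating gives, for an absolute constant $C_0\ge1$,

$$\|A^{-1}\nabla\psi\|\le C_0,\qquad\|\nabla^2\psi\|\le C_0K^2.$$

Also, $\psi$ vanishes near $0$ and near $e_0$, because $k=0$ belongs to no window.

Let $\varepsilon=1/(20C_0K^3)$ and take

$$F_1(y)=\tfrac12y^TAy+\varepsilon\psi(y),\qquad F_2(y)=\tfrac12y^TAy,\qquad x_1^*=-e_0,\quad x_2^*=e_0.$$

Both Hessians lie between $I/(2K)$ and $I$. We have $\sigma=1$ and $x^{\rm os}=x^*=0$.

*The one-shot error.* If $\mathbb E\nabla F_\iota(Y)=0$, then $\mathbb EY=-\varepsilon\,\mathbb E[\mathbf 1_{\iota=1}A^{-1}\nabla\psi(Y)]$. By (3), $\beta(s)\le C_0\varepsilon/2$ for all $s$.

*The bias.* Put $\xi_k=A^{-1}\nabla\psi(y_{1,k})$. Then $m_{k+1}=(I-A)m_k-\frac\varepsilon2A\xi_k$, so (5) gives

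$$\hat x=m_0=-\frac\varepsilon2\sum_{k<K}w_k(A)\xi_k.\tag{16}$$

In particular, each coordinate of $\hat x$ is at most $C_0\varepsilon/2$ in absolute value. The trajectory of worker 1 satisfies

$$y_{1,k}-t_ke_0=(I-A)^k\hat x-\varepsilon\sum_{l<k}(I-A)^{k-1-l}A\xi_l.$$

Each coordinate of this vector is therefore at most $\frac32C_0\varepsilon<\frac1{12}K^{-3}$ in absolute value. It follows that, for $j\ge1$,

$$\xi_k[j]=\chi_j(y_{1,k}[0])\cos\big(K^2y_{1,k}[j]\big)\ge\tfrac12\,\mathbf 1_{k\in W_j}.$$

The window $W_j$ has $2^{j-1}$ elements, and on it $w_k(a_j)\ge a_j(1-a_j)^{2^j}\ge a_j/4$. So (16) gives $|\hat x[j]|\ge\varepsilon/32$ for each $j\ge1$. Consequently,

$$\|\hat x-x^*\|\ge\frac{\varepsilon\sqrt J}{32}\ge\frac{\sqrt J}{16C_0}\sup_s\beta(s).$$

Comparing the first inequality with (13) gives $\beta(3)\ge c\varepsilon$, which completes the proof. ∎

*Remark 4 (Tightness):* In this example, $\log(e+\sigma/b)$ is comparable to $\log K$. Hence both the $K$-dependent and the $K$-uniform forms of (13) are tight up to constants. Since the lower bound involves $\sup_s\beta(s)$, enlarging the spread allowed to one-shot averaging cannot remove the logarithm.

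## V. Conclusion

Under Assumption 1, one-shot averaging is not the worst case of FedAvg on individual instances. It does control the bias for every $K$ once the minima are allowed to move. For quadratics, the loss is at most $\rho\le1$ in root mean square under the isotropic model of Theorem 1(a), and at most $3/2$ in the worst case. For general objectives, measured against $\beta(3\sigma)$, the worst-case loss is of order $\sqrt{\log K}$.

We have not determined the best constant in Theorem 1(b). We also do not know whether Theorem 2 holds without copies of the workers or with $\sigma$ in place of $3\sigma$. Stochastic gradients and partial participation are not covered by our analysis.
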